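\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{\bf How Many Covariates Must Be Seen Before Randomization?
Optimal Marginal Balance Under an Inspection Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimization rule of Tao and Zhang reads only one covariate of a patient before assigning a treatment. We ask how well $p$ discrete covariates can be balanced when on average $k$ of them may be inspected before each assignment, the others being recorded before the next patient arrives. For a fixed allocation ratio and $1\le k\le p$, the minimax expected absolute imbalance of a margin during the first $n$ assignments has exact order $\min\{\sqrt n,\,p/\sqrt k\}$. The lower bound holds for every procedure, even with independent binary covariates. The upper bound is attained by an explicit procedure that does not use $n$, for every covariate sequence that is independent of the randomization. This procedure has no shift at any sample size. When the numbers of levels are bounded, its expected largest marginal imbalance is also $O(p/\sqrt k)$, with no logarithmic factor.
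\end{abstract}

\section{Introduction}

Covariate-adaptive randomization (CAR) uses a patient's baseline characteristics to keep the arms of a trial comparable. With many characteristics, the usual choice is the minimization procedure of \citet{taves} and \citet{ps} (PS), which controls the imbalance at each level of each covariate. Under PS, the imbalance of an additional covariate can have a nonzero limiting average, called a shift, or a larger variance than under complete randomization (CR). Remedies were studied by \citet{zhang} and \citet{fang}. Recently, \citet{tza} introduced a rule (TZ) that finds the most imbalanced margin and uses a biased coin only if the new patient belongs to it. For independent and identically distributed (i.i.d.) covariates, they proved that the marginal imbalances are $O_P(1)$, with asymptotically no shift and no variance inflation.

The TZ rule has a further property that its authors do not discuss. It needs just \emph{one} covariate of the new patient at the moment of assignment, and it names that covariate in advance. The others can be entered afterwards. PS needs all of them first. The distinction matters when treatment is urgent and only a few measurements can be expedited. At the same time, the simulations of \citet{tza} show larger marginal imbalances under TZ than under PS. Is such a loss forced by looking at one covariate? How much is recovered by looking at $k$ of the $p$ covariates?

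We answer both questions up to constant factors, when $1\le k\le p$ bounds the expected number of inspections per patient and the allocation ratio is fixed. First, no procedure can guarantee expected marginal imbalances of smaller order than $\min\{\sqrt n,p/\sqrt k\}$ throughout the first $n$ assignments. Second, we construct a procedure that attains this order for every $n$ and every covariate sequence that is independent of the randomization, whatever the numbers of levels. It treats each patient with exactly the target probability, even conditionally on all covariates. Its variance for additional covariates is at most a constant multiple of that under CR; we do not claim that the multiple is one. Third, we compute the long-run average of the largest imbalance under TZ for i.i.d.\ covariates. Its order is optimal for one inspection when the numbers of levels are bounded.

The endpoint $k=p$, where the order is $\sqrt p$, is covered by the theory of online discrepancy \citep{krr,adenali,at}; see also \citet{tzb} for CAR with many covariates. Those methods read the whole covariate vector, and our contribution concerns smaller $k$. \citet{dang} balance vectors that are seen with a small error and revealed after assignment, with a bound that grows linearly in $n$ at a fixed error level. \citet{husar} spend a measurement budget on learning which covariates are prognostic, whereas we require all of them to be balanced. We are not aware of earlier bounds on marginal imbalance in terms of the number of inspections.

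Section \ref{Sec2} defines the budget and the procedure, and Section \ref{Sec3} states the results. Section \ref{Sec4} gives a numerical illustration and Section \ref{Sec5} lists open problems. All proofs are in the appendix.

\section{New Minimization Procedure}\label{Sec2}

Units enter a two-arm trial one at a time. Unit $i$ has covariates $X_i=(X_{i,1},\dots,X_{i,p})^\top$, where $X_{i,j}\in\{1,\dots,m_j\}$ and $m_j\ge2$. Its assignment is $T_i\in\{0,1\}$, and the target proportion for $T_i=1$ is $\pi\in(0,1)$. Put $m=\sum_jm_j$ and $\phi(x)=(\I\{x_j=s\})_{j,s}\in\{0,1\}^m$. The marginal imbalances $D_n(j;s)$ are the coordinates of
\[
\Lambda_n=\sum_{i=1}^n(T_i-\pi)\phi(X_i).
\]

When unit $i$ arrives, a procedure knows $X_1,\dots,X_{i-1}$, the earlier assignments and its own random numbers. It inspects coordinates of $X_i$ one by one, and may use the answers to decide what to inspect next and when to stop. It then chooses $T_i$. All of $X_i$ is recorded before unit $i+1$ arrives. The procedure has \emph{budget} $k\in(0,p]$ if, for every $i$ and every fixed covariate sequence, the expected number of inspected coordinates of $X_i$ is at most $k$. To include $k<1$, we write
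\[
\kappa=\min\{k,\sqrt k\}.
\]

Our procedure stores the imbalance in auxiliary vectors whose distribution never changes. It is built from a density, a voting test and a sign generator.

\paragraph{The density.} Let $\ell$ be the smallest positive integer with $2^\ell\ge\log(2p)$. For $w=(w_{j,s})\in\mathbb R^m$ and $l=0,\dots,\ell$, set
\[
H(w)=2\sum_{j,s}\log\cosh w_{j,s},\qquad
M_l(w)=\frac1m\sum_{j,s}\cosh(2^lw_{j,s}),\qquad \alpha_l=8^{-l}p,
\]
and define the probability density
\begin{equation}\label{mu}
\mu(w)\propto e^{-H(w)}\prod_{l=0}^{\ell}M_l(w)^{-\alpha_l}.
\end{equation}

\paragraph{The voting test.} Put
\[
\eta=\frac{\kappa}{20p},\qquad \eta_l=2^l\eta,\qquad \theta=\frac{\kappa}{2k}\le\frac12,\qquad q=1-\theta .
\]
For $|d|\le c\le1$, a \emph{$(c,d)$-vote} is ``against'' with probability $(c+d)/2$, ``for'' with probability $q(c-d)/2$, and an abstention otherwise. Given a unit with covariates $x$ and a direction $\omega\in\{-1,1\}$, the move from $w$ to $w'=w+\omega\eta\phi(x)$ is tested as follows, with fresh random numbers for every draw.
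\begin{enumerate}
\item[(a)] Repeat a $\mathrm{Poisson}(k/5)$ number of times: draw $j$ uniformly, inspect $x_j$, and cast a $(1,d)$-vote with $d=\eta^{-1}(\log\cosh w'_{j,x_j}-\log\cosh w_{j,x_j})$.
\item[(b)] For each $l=0,\dots,\ell$, draw $G_l\sim\mathrm{Gamma}(\alpha_l,1)$. Repeat a $\mathrm{Poisson}(2^lkG_l/(5p))$ number of times: draw $(j,s,\sigma)$, where $\sigma\in\{-1,1\}$, with probability $\exp(\sigma2^lw_{j,s})/\{2mM_l(w)\}$, inspect $x_j$, and cast a vote with
\[
(c,d)=\left(\frac{1+\zeta}{4},\frac{\zeta-1}{2\eta_l}\right),\qquad \zeta=\exp\left(\sigma\omega\eta_l\I\{x_j=s\}\right).
\]
\item[(c)] With $N_1$ votes against and $N_0$ votes for, accept with probability $\min\{1,q^{N_1-N_0}\}$.
\end{enumerate}
Let $A(w,w')$ denote the overall acceptance probability.

\paragraph{The sign generator.} We use the following result of \citet[Lemma 6]{adenali}, whose Algorithm 1 gives the law explicitly.

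\begin{lemma}[Aden-Ali]\label{Lem_couple}
Suppose that $0\le\gamma_a^+,\gamma_a^-\le1/3$ and $\gamma_a^++\gamma_a^-\ge1/3$ for $a=1,2,3$. Then there is a random vector $(\xi^1,\xi^2,\xi^3)\in\{-1,0,1\}^3$ with $\Prob(\xi^a=\pm1)=\gamma_a^\pm$ and $\xi^1+\xi^2+\xi^3\in\{-1,1\}$.
\end{lemma}

A generator with budget $k$ holds three vectors $W^1,W^2,W^3$, initially drawn independently from $\mu$. When called on a unit with covariates $x$, it picks $a\in\{1,2,3\}$ and $\omega\in\{-1,1\}$ uniformly and tests the move from $W^a$ to $W^a+\omega\eta\phi(x)$. It returns $\varepsilon=\omega$ if the move is accepted and $\varepsilon=-\omega$ otherwise.

The vectors are updated only after all of $x$ is recorded. Set $\gamma_a^\pm=A(W^a,W^a\pm\eta\phi(x))/3$, which satisfy the hypothesis of Lemma \ref{Lem_couple} by Lemma \ref{Lem_test} below. Draw $(\xi^1,\xi^2,\xi^3)$ from the law in Lemma \ref{Lem_couple} conditioned on $\xi^1+\xi^2+\xi^3=\varepsilon$, and add $\xi^a\eta\phi(x)$ to each $W^a$.

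\paragraph{The procedure.} The assignments are generated in four steps.\\
Step 1: Set up independent generators $b=1,2,\dots$, with $k$ replaced by $k_b=\frac12(\frac23)^bk$ in generator $b$. Generator $b$ is not needed before unit $b$.\\
Step 2: For unit $i$, round $\pi$ at random to a neighboring multiple $\pi_i$ of $2^{-i}$, independently of everything else and with $\E[\pi_i]=\pi$. Set $\tau=\pi_i$.\\
Step 3: For $b=i,i-1,\dots,1$, if $\tau$ is an odd multiple of $2^{-b}$, obtain a sign $\varepsilon$ from generator $b$ and add $2^{-b}\varepsilon$ to $\tau$. The final value of $\tau$ is $0$ or $1$, and it is the assignment $T_i$.\\
Step 4: Once $X_i$ is recorded, update the generators that were called, and return to Step 2 for the next unit.

\begin{remark}\label{Rem_budget}
When $\pi=1/2$, only generator $1$ is ever called. In general, a test in generator $b$ makes on average at most $(k_b/5)(1+\sum_{l\ge0}4^{-l})=7k_b/15$ inspections, and $\sum_bk_b=k$. So the procedure has budget $k$. The lists of covariates for all $b\le i$ can be drawn before unit $i$ arrives, as in the TZ rule.

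Their total length $N$ rarely exceeds $2k$ when $k$ is large and $k\le p/\{2\log(2p)\}$. In that range $2^\ell k/(5p)\le1/2$, and hence
\[
\E[2^N]\le\prod_be^{k_b/5}\prod_l\left(1-\frac{2^lk_b}{5p}\right)^{-\alpha_l}\le e^{3k/5},
\qquad \Prob(N\ge2k)\le e^{-3k/4}.
\]
\end{remark}

\section{Theoretical Properties}\label{Sec3}

We first bound what any procedure can achieve. Write $\pi_*=\min\{\pi,1-\pi\}$.

\begin{theorem}\label{Thm_lower}
Let all $X_{i,j}$ be uniform on $\{1,2\}$, independently of each other and of the random numbers of the procedure. For every procedure with budget $k$ and every $n\ge1$,
\[
\max_{i\le n}\ \frac1{2p}\sum_{j=1}^p\sum_{s=1}^2\E|D_i(j;s)|\ \ge\ \frac{\pi_*^3}{32}\min\left\{\sqrt n,\frac p\kappa\right\}.
\]
\end{theorem}

The bound concerns the average margin. It shows that, until about $p^2/\kappa^2$ units have been enrolled, no procedure improves on the order $\sqrt n$ of CR in this sense.

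The upper bounds need no model for the covariates. Let $Z_i$ be any additional real covariate of unit $i$, observed or not.

\begin{assumption}\label{assump}
The sequence $\{(X_i,Z_i)\}_{i\ge1}$ is independent of the random numbers of the procedure.
\end{assumption}

This allows fixed sequences, time trends and arbitrary dependence between units. It excludes recruitment that reacts to earlier assignments. We write $\E_*$ and $\Prob_*$ for expectation and probability given the whole sequence.

\begin{theorem}\label{Thm_upper}
Under Assumption \ref{assump}, the procedure of Section \ref{Sec2} satisfies the following for all $k\in(0,p]$, $\pi\in(0,1)$ and $n\ge1$, where $C$ is an absolute constant.
\begin{enumerate}
\item[(i)] For every margin, $\{\E_*[D_n(j;s)^2]\}^{1/2}\le\min\{2\sqrt n,\ 721p/\kappa\}$.
\item[(ii)] $\E_*\|\Lambda_n\|_\infty\le C(p/\kappa)\log(m/p)$.
\item[(iii)] For $0<\delta<1$, with $\Prob_*$-probability at least $1-\delta$,
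\[
\max_{i\le n}\|\Lambda_i\|_\infty\le\frac C\kappa\left\{p\log(m/p)+\log^2(2p)\log(n/\delta)\right\}.
\]
\end{enumerate}
\end{theorem}

Theorems \ref{Thm_lower} and \ref{Thm_upper}(i) together give, for all $n$, $p$, $m_1,\dots,m_p$ and $k\in(0,p]$,
\[
\inf_{\text{budget }k}\ \sup_{X_1,\dots,X_n}\ \max_{i\le n}\ \max_{j,s}\ \E_*|D_i(j;s)|\ \asymp\ \min\left\{\sqrt n,\frac{p}{\min\{k,\sqrt k\}}\right\},
\]
with constants that depend only on $\pi$. Thus, in a long trial with $k\ge1$, the attainable imbalance falls as the square root of the number of inspections. If the average number of levels $m/p$ is bounded, part (ii) shows that the largest of all the margins is also $O(p/\kappa)$. By part (iii), this order then holds with high probability at all of the first $\exp\{p/\log^2(2p)\}$ assignments simultaneously.

We turn to additional covariates.

\begin{theorem}\label{Thm_shift}
Under Assumption \ref{assump}, the procedure of Section \ref{Sec2} has $\Prob_*(T_i=1)=\pi$ for every $i$, and for every $n$,
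\[
\E_*\left[\left\{\sum_{i=1}^n(T_i-\pi)Z_i\right\}^2\right]\le4\sum_{i=1}^nZ_i^2 .
\]
\end{theorem}

The imbalance of any covariate is therefore exactly centered given the enrolled patients, and it is $O_P(\sqrt n)$ when $\sup_i\E[Z_i^2]<\infty$. Under CR the constant $4$ is replaced by $\pi(1-\pi)$, so the theorem limits variance inflation but does not exclude it.

Finally, we locate the TZ rule on this scale. It selects a margin $(j,s)$ maximizing $|D_{i-1}(j;s)|$, breaking ties without looking at $X_i$. It then treats unit $i$ with probability
\[
\pi-(\rho-\pi)\,\mathrm{sgn}\{D_{i-1}(j;s)\}\,\I\{X_{i,j}=s\},\qquad \pi<\rho<\min\{1,2\pi\}.
\]

\begin{theorem}\label{Thm_TZ}
Let the $X_i$ be i.i.d.\ copies of $X$, independent of the random numbers of the procedure, and let $r$ be the rank of $\E[\phi(X)\phi(X)^\top]$. Under the TZ rule,
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\E\|\Lambda_i\|_\infty=\frac{\pi(1-\pi)\,r}{2(\rho-\pi)} .
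\]
\end{theorem}

Always $r\le m-p+1$, with equality when every stratum has positive probability. For fixed $\pi$ and $\rho$ and bounded numbers of levels, the long-run imbalance of TZ is thus $O(p)$, the order in Theorem \ref{Thm_lower} for $k=1$. With many levels and all strata possible it has order $m$, whereas Theorem \ref{Thm_upper} gives $O(p\log(m/p))$ with at most one inspection on average.

\begin{remark}
The martingale argument by which \citet{tza} exclude shift and variance inflation uses the fact that their allocation probability is additive in the new covariates. Every additive rule has budget one. Indeed, suppose that given the past the probability is $\sum_jg_j(x_j)\in[0,1]$ for all $x$. Put $o_0=\sum_j\min g_j$ and $o_j=\max g_j-\min g_j$, so that $o_0\ge0$ and $\sum_{j=0}^po_j\le1$. With probability $o_0$, treat. With probability $o_j$, inspect $x_j$ and treat with probability $\{g_j(x_j)-\min g_j\}/o_j$. Otherwise assign the control. By Theorem \ref{Thm_lower}, no additive rule can improve on the order $\min\{\sqrt n,p\}$.
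\end{remark}

\begin{remark}
Several ingredients are borrowed. Balancing through a walk with a fixed law is due to \citet{lss}, and coupling three such walks to \citet{adenali}. \citet{at} used that coupling with a non-Gaussian product law and a curvature condition. With all covariates inspected, they obtain a largest imbalance of $O(\sqrt p)$, free of the factor $\log(m/p)$, for $n$ nearly exponential in $p$. Our test adapts the exact Poisson minibatch Metropolis--Hastings method of \citet{tuna}, with covariates in place of data points. Steps 2 and 3 use the rounding of \citet{lsv}, and the lower bound uses a decision tree inequality of \citet{os}. What we add is the separation of the sign from the update, so that the sign needs only one subsampled test, and the density \eqref{mu}. This density controls the maximum, admits such a test, and meets the coupling condition at every point, which makes the bounds uniform in $n$.
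\end{remark}

\section{Numerical Illustration}\label{Sec4}

Table \ref{table1} evaluates Theorem \ref{Thm_TZ} at $\rho=0.9$ in two settings of \citet{tza}, taking $r=m-p+1$. The last column quotes their simulated standard deviations of single margins; we ran no simulations. The two columns measure different quantities, and the trial data are a fixed sample, so the comparison is only qualitative. The formula reflects both the growth with the number of margins and the increase by about one half under unequal allocation.

\begin{table}[ht]
\centering
\caption{Long-run mean of the largest imbalance under the TZ rule.}\label{table1}
\begin{tabular}{lcccc}
\toprule
Setting & $r$ & $\pi$ & Theorem \ref{Thm_TZ} & Reported standard deviations\\
\midrule
Two binary covariates & 3 & $1/2$ & 0.94 & 0.75--0.79\\
 & 3 & $2/3$ & 1.43 & 1.13--1.17\\
ACTG-320 & 9 & $1/2$ & 2.81 & 1.74--1.78\\
 & 9 & $2/3$ & 4.29 & 2.17--2.59\\
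\bottomrule
\end{tabular}
\end{table}

The constants in Theorem \ref{Thm_upper} are large and have not been optimized. The theorem identifies the attainable order, and it gives no reason to prefer our procedure to TZ with as few covariates as these.

\section{Conclusion}\label{Sec5}

Inspecting on average $k\ge1$ of $p$ covariates before assignment permits marginal imbalances of order $p/\sqrt k$ in long trials, and in the worst case no better. The TZ rule lies at one end of this range and online discrepancy minimization at the other. Three questions remain open. The first is whether the same order is attainable, uniformly in $n$ and in the covariate sequence, when no unit may have more than $k$ inspections. The second is how the order changes when the uninspected covariates arrive only after further units have been enrolled. The third is whether the order $p/\sqrt k$ can be combined, for intermediate $k$, with a variance that never exceeds that of CR.

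\begin{thebibliography}{99}
\bibitem[Aden-Ali(2026)]{adenali} Aden-Ali, I. (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.
\bibitem[Altschuler and Tikhomirov(2026)]{at} Altschuler, D. J. and K. Tikhomirov (2026). Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238.
\bibitem[Dang et al.(2026)]{dang} Dang, T., D. Halpern, A. Makur, A. Psomas, J. Singh, and P. Verma (2026). Fair division under inaccurate preferences. arXiv:2602.24169.
\bibitem[De Masi et al.(1989)]{dfgw} De Masi, A., P. A. Ferrari, S. Goldstein, and W. D. Wick (1989). An invariance principle for reversible Markov processes. Applications to random motions in random environments. \emph{J. Stat. Phys.} 55, 787--855.
\bibitem[Fang and Ma(2026)]{fang} Fang, H. and W. Ma (2026). A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648.
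\bibitem[Husar and Volfovsky(2026)]{husar} Husar, K. and A. Volfovsky (2026). DARTS: Targeting prognostic covariates in budget-constrained sequential experiments. arXiv:2605.06608.
\bibitem[Kulkarni et al.(2024)]{krr} Kulkarni, J., V. Reis, and T. Rothvoss (2024). Optimal online discrepancy minimization. \emph{STOC 2024}, 1832--1840.
\bibitem[Liu et al.(2022)]{lss} Liu, Y. P., A. Sah, and M. Sawhney (2022). A Gaussian fixed point random walk. \emph{ITCS 2022}, 101:1--101:10.
\bibitem[Lov\'asz et al.(1986)]{lsv} Lov\'asz, L., J. Spencer, and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 151--160.
\bibitem[Moser(1960)]{moser} Moser, J. (1960). A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 13, 457--468.
\bibitem[O'Donnell and Servedio(2007)]{os} O'Donnell, R. and R. A. Servedio (2007). Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.} 37, 827--844.
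\bibitem[Pocock and Simon(1975)]{ps} Pocock, S. J. and R. Simon (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics} 31, 103--115.
\bibitem[Tao and Zhang(2026a)]{tza} Tao, Y. and L.-X. Zhang (2026a). An improved minimization method: Eliminating shift and variance inflation while maintaining marginal balance. arXiv:2611.08378.
\bibitem[Tao and Zhang(2026b)]{tzb} Tao, Y. and L.-X. Zhang (2026b). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
\bibitem[Taves(1974)]{taves} Taves, D. R. (1974). Minimization: A new method of assigning patients to treatment and control groups. \emph{Clin. Pharmacol. Ther.} 15, 443--453.
\bibitem[Zhang(2026)]{zhang} Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.
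\bibitem[Zhang et al.(2020)]{tuna} Zhang, R., A. F. Cooper, and C. De Sa (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{NeurIPS 2020}. arXiv:2006.11677.
\end{thebibliography}

\appendix
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\numberwithin{equation}{section}

\section{Proof of the Main Results}

\begin{proof}[Proof of Theorem \ref{Thm_lower}]
Put $Y_{i,j}=D_i(j;1)-D_i(j;2)$ and
\[
\beta=\max_{i\le n}\frac1p\sum_{j=1}^p\E|Y_{i,j}|,\qquad R=2\beta+1 .
\]
The left side in the theorem is at least $\beta/2$. Taking $i=1$ shows that $\beta\ge\pi_*$, so $R\le2\beta/\pi_*$. Let $\psi(y)=y^2$ for $|y|\le R$ and $\psi(y)=2R|y|-R^2$ otherwise. This function is convex, with $|\psi'|\le2R$ and $\psi(y)\le2R|y|$, and
\begin{equation}\label{huber}
\psi(y+u)\ge\psi(y)+\psi'(y)u+u^2\I\{|y|\le R-1\}\qquad(|u|\le1).
\end{equation}

Fix $i\le n$. Write $\chi_j=3-2X_{i,j}\in\{-1,1\}$, so that $Y_{i,j}-Y_{i-1,j}=(T_i-\pi)\chi_j$. Let $c_j=\psi'(Y_{i-1,j})$, and let $I_j$ indicate that $X_{i,j}$ is inspected. We follow \citet{os}. Condition on $X_1,\dots,X_{i-1}$ and on all random numbers of the procedure. Then the $c_j$ are fixed, and $T_i$ and the $I_j$ are functions of the independent uniform signs $\chi_j$. Changing $\chi_j$ changes neither $I_j$ nor $(1-I_j)T_i$, so $(T_i-\pi)(1-I_j)\chi_j$ has mean zero. For $j\ne j'$, the event that both are inspected, with $j$ first, is unchanged by changing $\chi_{j'}$. Hence the variables $I_j\chi_j$ are orthogonal. Removing the conditioning and using $\sum_j\E[I_j]\le k$, we obtain
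\[
\Big|\E\Big[(T_i-\pi)\sum_jc_j\chi_j\Big]\Big|\le\E\Big|\sum_jc_jI_j\chi_j\Big|\le2R\min\{k,\sqrt k\}=2R\kappa .
\]

By Markov's inequality, $\sum_j\Prob(|Y_{i-1,j}|\le R-1)\ge p/2$. Also $(T_i-\pi)^2\ge\pi_*^2$. Summing \eqref{huber} over $j$ and $i$ gives
\[
2Rp\beta\ge\sum_j\E[\psi(Y_{n,j})]\ge n\left(\frac{\pi_*^2p}{2}-2R\kappa\right).
\]
Since $R\le2\beta/\pi_*$, it follows that $p\beta^2+n\kappa\beta\ge\pi_*^3np/8$. Therefore $\beta^2\ge\pi_*^3n/16$ or $\beta\ge\pi_*^3p/(16\kappa)$, which proves the theorem.
\end{proof}

The upper bounds rest on three lemmas, concerning the test, the generator and the density. The definition of $\ell$ gives $2^\ell\le\max\{2,2\log(2p)\}\le3\min\{\log(2p),\sqrt p\}$. Together with $\kappa^2\le k\le p$, this yields
\begin{equation}\label{small}
\eta_l\le0.15\quad(l\le\ell),\qquad p\eta^2\le\frac1{400},\qquad \theta\eta p\le\frac1{40},\qquad \frac k5=\frac{2\eta p}{\theta}.
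\end{equation}
All votes are well defined. In part (a) of the test, $|d|\le1$ because $\log\cosh$ is $1$-Lipschitz. In part (b), $\zeta\le3$ gives $c\le1$, and $|\zeta-1|/(\zeta+1)\le\tanh(\eta_l/2)\le\eta_l/2$ gives $|d|\le c$.

\begin{lemma}\label{Lem_test}
For every $w\in\mathbb R^m$ and every $x$, with $w^\pm=w\pm\eta\phi(x)$,
\begin{enumerate}
\item[(i)] $\mu(w)A(w,w^\pm)=\mu(w^\pm)A(w^\pm,w)$;
\item[(ii)] $A(w,w^+)+A(w,w^-)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w'\in\{w^+,w^-\}$. Put $t_l=G_l/M_l(w)$ and
\[
H_t=H+\sum_lt_lM_l,\quad \Delta=H_t(w')-H_t(w),\quad
B=2\eta p+\sum_lt_l\eta_l\frac{M_l(w)+M_l(w')}2 .
\]
In part (a) of the test, the number of votes has mean $2\eta p/\theta$, and $d$ has mean $\{H(w')-H(w)\}/(2\eta p)$. In part (b), given $G_l$, the number of votes has mean $2\eta_lG_l/\theta$, and $\zeta$ has mean $M_l(w')/M_l(w)$. By Poisson thinning, given $t=(t_l)$ the counts are independent with
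\begin{equation}\label{pois}
N_1\sim\mathrm{Poisson}\left(\frac{B+\Delta}{2\theta}\right),\qquad
N_0\sim\mathrm{Poisson}\left(\frac{q(B-\Delta)}{2\theta}\right).
\end{equation}
In particular, $|\Delta|\le B$.

(i) The density of $t_l$ is $M_l(w)^{\alpha_l}t_l^{\alpha_l-1}e^{-t_lM_l(w)}/\Gamma(\alpha_l)$, whose first factor cancels the corresponding factor in \eqref{mu}. The two means in \eqref{pois} add up to $(1+q)B/(2\theta)+\Delta/2$. Hence, up to a constant free of $w$ and $w'$, the product $\mu(w)A(w,w')$ equals
\begin{multline*}
\int\prod_lt_l^{\alpha_l-1}\exp\left\{-\frac{H_t(w)+H_t(w')}2-\frac{(1+q)B}{2\theta}\right\}\\
\times\sum_{\nu_1,\nu_0\ge0}\frac{(B+\Delta)^{\nu_1}(B-\Delta)^{\nu_0}\min\{q^{\nu_1},q^{\nu_0}\}}{(2\theta)^{\nu_1+\nu_0}\,\nu_1!\,\nu_0!}\,dt .
\end{multline*}
For fixed $t$, exchanging $w$ and $w'$ preserves $B$ and reverses the sign of $\Delta$. Exchanging $\nu_1$ and $\nu_0$ shows that the expression is unchanged.

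(ii) Let $Q=q^{N_0-N_1}$, and let $u_\pm=\E[Q]$ in the test of the move to $w^\pm$. We first show that $u_+u_-\le2$. By \eqref{pois}, $|\Delta|\le B$ and $q\ge1/2$,
\[
\log\E[Q\mid t]=\frac{B+\Delta}{2q}-\frac{q(B-\Delta)}2
=\Delta+\frac\theta q\,\frac{B+\Delta}2+\theta\,\frac{B-\Delta}2\le\Delta+2\theta B .
\]
Write $R_l^\pm=M_l(w^\pm)/M_l(w)$ and $y_l^\pm=R_l^\pm-1+\theta\eta_l(1+R_l^\pm)$. Then
\[
\Delta+2\theta B=H(w^\pm)-H(w)+4\theta\eta p+\sum_lG_ly_l^\pm .
\]
Since $R_l^\pm$ is the mean of $\zeta$, we have $e^{-\eta_l}\le R_l^\pm\le e^{\eta_l}$ and $R_l^++R_l^-\le2\cosh\eta_l\le2+1.01\eta_l^2$. By \eqref{small}, $|R_l^\pm-1|\le1.08\eta_l$ and $1+R_l^\pm\le2.17$. Hence $|y_l^\pm|\le2.2\eta_l<1/2$ and
\[
y_l^++y_l^-+(y_l^+)^2+(y_l^-)^2\le11\eta_l^2+4.5\,\theta\eta_l .
\]
For $|y|\le1/2$ we have $\log\E[e^{G_ly}]=-\alpha_l\log(1-y)\le\alpha_l(y+y^2)$. Since $(\log\cosh)''\le1$ and only $p$ coordinates move, $H(w^+)+H(w^-)-2H(w)\le2p\eta^2$. Finally, $\sum_l\alpha_l\eta_l^2\le2p\eta^2$ and $\sum_l\alpha_l\eta_l\le4p\eta/3$. Combining these bounds with \eqref{small} gives
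\[
\log(u_+u_-)\le24p\eta^2+14\theta\eta p\le0.41<\log2 .
\]

Assume that $u_-\le u_+$, the other case being symmetric. Then $u_-(1+u_+)\le\sqrt2+2<4$. The acceptance probability is $\E[\min\{1,1/Q\}]$, and $\min\{1,1/Q\}$ is at least $1/(1+Q)$ and at least $1-Q/4$. By Jensen's inequality,
\[
A(w,w^+)\ge\frac1{1+u_+}\ge\frac{u_-}4\ge1-A(w,w^-).\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem_gen}
Run a generator on a fixed sequence $x_1,x_2,\dots$. Let $\varepsilon_i$ be its signs and $W_i^a$ its vectors after $i$ updates. Then each $W_i^a$ has density $\mu$, $\E[\varepsilon_i]=0$, and for all real $z_1,\dots,z_n$,
\[
\sum_{i=1}^n\varepsilon_i\phi(x_i)=\frac1\eta\sum_{a=1}^3(W_n^a-W_0^a),\qquad
\E\left[\Big(\sum_{i=1}^nz_i\varepsilon_i\Big)^2\right]\le9\sum_{i=1}^nz_i^2 .
\]
\end{lemma}

\begin{proof}
Lemma \ref{Lem_test}(ii) shows that Lemma \ref{Lem_couple} always applies. Given the past of the generator, the sign $\varepsilon_i$ has mean
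\[
\frac16\sum_{a=1}^3\left\{(6\gamma_a^+-1)-(6\gamma_a^--1)\right\}=\sum_{a=1}^3(\gamma_a^+-\gamma_a^-).
\]
This is the mean of the sum in Lemma \ref{Lem_couple}. Both variables take values in $\{-1,1\}$, so they have the same law. The conditioning in the update is therefore well defined, and, given the past, $(\xi_i^1,\xi_i^2,\xi_i^3)$ has the unconditioned law of Lemma \ref{Lem_couple}. It follows that each $(W_i^a)_{i\ge0}$ is a Markov chain whose $i$th kernel $P_i$ moves $w$ to $w^\pm=w\pm\eta\phi(x_i)$ with probability $A(w,w^\pm)/3$ and otherwise stays. By Lemma \ref{Lem_test}(i), $P_i$ is reversible with respect to $\mu$. So $W_i^a$ has density $\mu$, and the pair $(W_{i-1}^a,W_i^a)$ is exchangeable. Exchanging the pair reverses the sign of $\xi_i^a$, which gives $\E[\xi_i^a]=0$. The first displayed identity follows from $\varepsilon_i=\sum_a\xi_i^a$.

For the variance bound we use this antisymmetry, in the spirit of \citet{dfgw}. Fix $a$ and omit it. Norms and inner products are those of $L^2(\mu)$. Let $f_i(W_{i-1})=\E[\xi_i\mid W_{i-1}]$, so that $|f_i|\le1/3$ and $\E[\xi_i\mid W_i]=-f_i(W_i)$. Put $S_i=\sum_{h\le i}z_h\xi_h$ and $g_i(W_i)=\E[S_i\mid W_i]$. The Markov property and reversibility give $g_i=P_ig_{i-1}-z_if_i$. For $J_i=\E[S_i^2]+\|g_i\|^2$ we obtain
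\[
J_i-J_{i-1}=z_i^2\left(\E[\xi_i^2]+\|f_i\|^2\right)+2z_i\langle f_i,(I-P_i)g_{i-1}\rangle-\langle g_{i-1},(I-P_i^2)g_{i-1}\rangle .
\]
The chain stays with probability at least $1/3$, so the spectrum of the self-adjoint operator $P_i$ lies in $[-1/3,1]$. On that interval $1-y^2\ge(1-y)^2/2$. With $v=(I-P_i)g_{i-1}$, the last two terms are thus at most $2z_i\langle f_i,v\rangle-\|v\|^2/2\le2z_i^2\|f_i\|^2$. Since $\E[\xi_i^2]\le2/3$, we get $J_i-J_{i-1}\le z_i^2(2/3+3/9)=z_i^2$. Hence $\E[S_n^2]\le\sum_iz_i^2$, and Minkowski's inequality over $a=1,2,3$ completes the proof.
\end{proof}

\begin{lemma}\label{Lem_mu}
Let $W$ have density $\mu$, and put $L=\log(m/p)$ and $\lambda=4^{-\ell}p$. Then $\E[W_{j,s}^2]\le1$ for every margin, and $\E[\exp(\lambda\|W\|_\infty)]\le\exp(9\lambda L)$.
\end{lemma}

\begin{proof}
Let $\E'$ denote expectation under the density $\mu'\propto e^{-U}$, where $U=H+\sum_{l<\ell}\alpha_l\log M_l$. Thus $\mu\propto\mu'M_\ell^{-\alpha_\ell}$. Index the margins by $e$. Under either density, given the other coordinates, $|W_e|$ has density proportional to $\cosh^{-2}y$ times a nonincreasing function of $y\ge0$. Its tail is therefore at most $1-\tanh y\le2e^{-2y}$. Integrating gives $\E[W_e^2]\le1$ and $\E'[\cosh W_e]\le5/3$, so
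\begin{equation}\label{base}
\E'[\log M_0]\le\log(5/3).
\end{equation}

We pass from $M_l$ to $M_{l+1}$ by a doubling argument modeled on that of \citet{moser}. Fix $l<\ell$ and set
\[
F_e(w)=\frac{\sinh(2^lw_e)}{M_l(w)},\qquad \Phi=\frac1m\sum_eF_e^2 .
\]
Differentiation gives $\operatorname{div}F=2^l(m-\Phi)$ and $F^\top\nabla\log M_l=2^l\Phi$. The derivative in $w_e$ of each term of $U$ has the sign of $w_e$, as does $F_e$. Hence $F^\top\nabla U\ge\alpha_l2^l\Phi$. The field $F$, its derivatives and $\nabla U$ are bounded, and $\mu'$ decays exponentially. Integration by parts therefore yields
\[
\alpha_l2^l\,\E'[\Phi]\le\E'[F^\top\nabla U]=\E'[\operatorname{div}F]\le2^lm .
\]
Since $\cosh2y=1+2\sinh^2y$ and $M_l\ge1$, we have $M_{l+1}/M_l^2\le1+2\Phi$, whose mean is at most $3\cdot8^lm/p$. By Jensen's inequality,
\[
\E'[\log M_{l+1}]\le2\,\E'[\log M_l]+\log3+L+l\log8 .
\]
Divide by $2^{l+1}$ and sum over $l<\ell$. Using \eqref{base} and $\sum_{l\ge0}2^{-l-1}=\sum_{l\ge0}l2^{-l-1}=1$, we find $2^{-\ell}\E'[\log M_\ell]\le\log40+L$. Since $\lambda=2^\ell\alpha_\ell$, another use of Jensen's inequality gives
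\[
\E[M_\ell^{\alpha_\ell}]=\frac1{\E'[M_\ell^{-\alpha_\ell}]}\le\exp\{\lambda(\log40+L)\}.
\]
Finally, $\exp(2^\ell\|w\|_\infty)\le2mM_\ell(w)$ and $2^{-\ell}\log(2m)\le1+L/2$. Therefore
\[
\E[\exp(\lambda\|W\|_\infty)]\le\exp\{\lambda(1+\log40+3L/2)\}\le\exp(9\lambda L),
\]
because $L\ge\log2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{Thm_upper} and \ref{Thm_shift}]
By Assumption \ref{assump}, we may treat the covariates as fixed. Let $\varepsilon_i^{(b)}$ be the sign given to unit $i$ by generator $b$, or zero if that generator is not called. Then
\begin{equation}\label{decomp}
T_i-\pi=(\pi_i-\pi)+\sum_{b=1}^n2^{-b}\varepsilon_i^{(b)}\qquad(i\le n).
\end{equation}
Let $\mathcal H_b$ be generated by all the $\pi_i$ and by the random numbers of the generators with index greater than $b$. The set of units sent to generator $b$ is $\mathcal H_b$-measurable, and the random numbers of generator $b$ are independent of $\mathcal H_b$. So Lemma \ref{Lem_gen} applies to generator $b$ conditionally on $\mathcal H_b$.

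In particular, $\E_*[\varepsilon_i^{(b)}\mid\mathcal H_b]=0$, and \eqref{decomp} gives $\Prob_*(T_i=1)=\pi$. For the same reason, the sums $\sum_i(\pi_i-\pi)Z_i$ and $\sum_i\varepsilon_i^{(b)}Z_i$, $b=1,\dots,n$, are orthogonal. The $\pi_i$ are independent with variance at most $1/16$. Hence
\[
\E_*\left[\Big\{\sum_{i=1}^n(T_i-\pi)Z_i\Big\}^2\right]\le\Big(\frac1{16}+9\sum_{b\ge1}4^{-b}\Big)\sum_{i=1}^nZ_i^2\le4\sum_{i=1}^nZ_i^2 .
\]
This proves Theorem \ref{Thm_shift}. The choice $Z_i=\I\{X_{i,j}=s\}$ gives the bound $2\sqrt n$ in Theorem \ref{Thm_upper}(i).

Next let $\Lambda_n^0=\sum_{i\le n}(\pi_i-\pi)\phi(X_i)$, so that $\|\Lambda_n^0\|_\infty\le\sum_i2^{-i}\le1$. The step size $\eta^{(b)}$ of generator $b$ is at least $\frac12(\frac23)^b\kappa/(20p)$. By \eqref{decomp}, Lemma \ref{Lem_gen} and the symmetry of $\mu$, the vector $\Lambda_n-\Lambda_n^0$ is a linear combination of random vectors with density $\mu$, six for each generator. The coefficients are deterministic and nonnegative, with total
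\[
6\sum_{b=1}^n\frac{2^{-b}}{\eta^{(b)}}\le\frac{240p}{\kappa}\sum_{b\ge1}\left(\frac34\right)^b=\frac{720p}{\kappa}=:K .
\]
Minkowski's inequality and Lemma \ref{Lem_mu} give $\{\E_*[D_n(j;s)^2]\}^{1/2}\le1+K\le721p/\kappa$, which completes (i). By convexity and Lemma \ref{Lem_mu},
\[
\E_*\left[\exp\left(\lambda\|\Lambda_n-\Lambda_n^0\|_\infty/K\right)\right]\le\exp(9\lambda L).
\]
Consequently, $\E_*\|\Lambda_n\|_\infty\le1+9KL$, which is (ii). Moreover, for $y>0$,
\[
\Prob_*\left(\|\Lambda_n\|_\infty>1+9KL+Ky/\lambda\right)\le e^{-y}.
\]
Since $1/\lambda\le9\log^2(2p)/p$, a union bound over $i\le n$ with $y=\log(n/\delta)$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_TZ}]
We sharpen the drift inequality of \citet{tza} to an identity. Let $\Sigma=\E[\phi(X)\phi(X)^\top]$, with Moore--Penrose inverse $\Sigma^+$, and let $V_i=\Lambda_i^\top\Sigma^+\Lambda_i$ be their Lyapunov function. Almost surely $\phi(X)$ and $\Lambda_i$ lie in the range of $\Sigma$. The variable $h=\phi(X)^\top\Sigma^+\phi(X)$ satisfies $\E[h]=r$, and $\E[h\phi(X)]=\Sigma u$ for some $u\in\mathbb R^m$.

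Let $\mathcal F_i$ contain the history of the first $i$ units and the next selected margin. There is a bounded $\mathcal F_i$-measurable vector $v_i$ such that
\[
\E[T_{i+1}-\pi\mid\mathcal F_i,X_{i+1}]=v_i^\top\phi(X_{i+1}),\qquad v_i^\top\Lambda_i=-(\rho-\pi)\|\Lambda_i\|_\infty .
\]
Thus $\E[\Lambda_{i+1}-\Lambda_i\mid\mathcal F_i]=\Sigma v_i$. Using $(T-\pi)^2=\pi(1-\pi)+(1-2\pi)(T-\pi)$ for $T\in\{0,1\}$, we obtain
\begin{equation}\label{drift}
\E[V_{i+1}\mid\mathcal F_i]-V_i=-2(\rho-\pi)\|\Lambda_i\|_\infty+\pi(1-\pi)r+(1-2\pi)u^\top\Sigma v_i .
\end{equation}
The increments of $V_i^{1/2}$ are bounded, and $V_i^{1/2}$ is at most a constant multiple of $\|\Lambda_i\|_\infty$. By \eqref{drift} and concavity of the square root, the drift of $V_i^{1/2}$ is at most some $-c_0<0$ whenever $V_i$ exceeds a fixed level. For small $\epsilon>0$, a Taylor expansion then gives
\[
\E[\exp(\epsilon V_{i+1}^{1/2})\mid\mathcal F_i]\le(1-\epsilon c_0/2)\exp(\epsilon V_i^{1/2})+C_0
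\]
for some constant $C_0$. Hence $\E[V_n]$ and $\E\|\Lambda_n\|_\infty$ are bounded in $n$. Summing the expectations of \eqref{drift} yields
\[
2(\rho-\pi)\sum_{i=0}^{n-1}\E\|\Lambda_i\|_\infty=n\pi(1-\pi)r+(1-2\pi)u^\top\E[\Lambda_n]-\E[V_n].
\]
The last two terms are bounded, and dividing by $n$ proves the theorem.
\end{proof}

\end{document}
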